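# Exact Gradient Flow Drifting: One Balanced Kernel Dissipates Energy, and the Gaussian Kernel Has Attracting Limit Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Wei and Liu showed that the Gaussian drifting field is a difference of kernel density estimate (KDE) scores, and interpreted drifting as a Wasserstein gradient flow. We determine when this interpretation holds for the dynamics of the generated distribution. The symmetric kernels satisfying their identity are exactly the reweighted Gaussians. For each compactly supported target, exactly one of them, up to scale, gives a gradient flow, even when arbitrary regular energies and scalar mobilities are allowed. This kernel works for all smooth $f$-divergences with $f''>0$ and drives the drifting loss to zero. It is never the Gaussian kernel. In every dimension $d\ge2$, Gaussian drifting has attracting periodic orbits, and it has no limit for a weakly open set of targets and initial laws. It therefore has no strict Lyapunov functional in general. Finally, on the line, with either kernel and a compactly supported target, a convergent flow from an atomless law must converge to the target. This fails for every $d\ge2$.

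## 1 Introduction

The Drifting Model of Deng et al. [1] trains a one-step generator by moving its samples along a field $V_{p,q}$ built from the data law $p$ and the generated law $q$. The main theorem of Cao, Wei and Liu [2] states that, for the Gaussian kernel of bandwidth $h$,

$$V_{p,q}=h^2\left(\nabla\log p_{\rm kde}-\nabla\log q_{\rm kde}\right).\tag{1}$$

They read (1) as the Wasserstein gradient flow of $\mathrm{KL}(q_{\rm kde}\|p_{\rm kde})$ and extend the construction to $f$-divergences.

Their dissipation theorem concerns an equation that transports $q_{\rm kde}$, whereas training transports $q$. Gretton et al. [3] observed that dissipation is therefore unproved for the latter dynamics. Stéphanovitch and Aamari [4] then showed that $\log(q_{\rm kde}/p_{\rm kde})$ is not the first variation of a $C^2$ energy. These results leave open whether drifting descends another energy in another metric, and whether it comes to rest at all.

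**Key observation.** Identity (1) survives multiplication of the kernel by $w(x)w(y)$. This freedom is exactly enough to make $p_{\rm kde}$ constant. The ratio $q_{\rm kde}/p_{\rm kde}$ then becomes the first variation of a squared maximum mean discrepancy (MMD). With any other weight, the particles interact non-reciprocally.

We prove the following.

1. **Exact equivalence.** Among the kernels satisfying (1), drifting is a gradient flow if and only if $p_{\rm kde}$ is constant (Theorem 4.1).
2. **Vanishing loss.** With this balanced kernel, the drifting loss tends to zero from every compactly supported initial law (Corollary 4.2).
3. **Persistent oscillation.** With the Gaussian kernel and $d\ge2$, the flow has no limit and the loss stays bounded below on an open set of pairs $(p,q_0)$ (Theorem 4.3). This excludes a gradient structure in every Riemannian metric.
4. **Identifiability of limits.** For atomless initial laws, convergence forces the limit to be $p$ when $d=1$, and only then (Theorem 4.5).

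## 2 Related Work

**Drifting and score differences.** The Gaussian score-difference field appears in Weber [5] and in [2,6]. Franz et al. [7] show that the Gaussian is the only radial kernel whose drifting field is always a gradient in space. We ask about gradient structure on the space of measures. The closest results are [3,4]. The second also proves logarithmic lower bounds on worst-case convergence rates, which are compatible with convergence of every trajectory. Balasubramanian [8] gives time-averaged finite-particle bounds with bandwidth-dependent errors.

**Identifiability.** The results of [2,9] deduce $p=q$ when the field vanishes everywhere, and [10] requires vanishing on an open set. A zero training loss gives vanishing only on the support of $q$. He et al. [11] show by an atomic example that vanishing on a support is insufficient.

**Sinkhorn scaling and attention.** Our balanced kernel is the self-transport kernel of entropic optimal transport [12,13]. Sinkhorn drifting [11] uses different scalings, which depend on the current $q$. Ours depends only on $p$. We borrow two ideas from the theory of attention: testing for gradient structure through symmetry of the second variation [14], and absorbing a softmax denominator into a mobility [15,16]. Given these ingredients, Theorem 4.1(ii) is a short computation. Most of the work here is in the converse and the dynamical results.

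**Other tools.** The conditional form of Theorem 4.5 follows Chizat and Bach [17]. Its proof uses Pólya's factorization of differential operators [18]. The filtration in Lemma C.2 is in the spirit of the least interpolation of de Boor and Ron [19].

## 3 Preliminaries

### 3.1 Notation

Rescaling space and time reduces every bandwidth to $h=1$, which we assume throughout. Put $g(x,y)=e^{-|x-y|^2/2}$. Let $\mathcal P_c$ be the set of compactly supported probability measures on $\mathbb R^d$.

A *kernel* is a smooth, symmetric, strictly positive function $k$ on $\mathbb R^d\times\mathbb R^d$. We write the KDE and the density ratio as

$$k\mu(x)=\int k(x,y)\,d\mu(y),\qquad u_q=\frac{kq}{kp}.$$

Throughout, $f$ is smooth on $(0,\infty)$, with $f(1)=0$ and $f''>0$. This covers forward KL, reverse KL, $\chi^2$, and their mixtures.

### 3.2 The Drifting Model

The drifting field and its loss are

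$$V_{p,q}(x)=\frac{\int k(x,y)(y-x)\,dp(y)}{kp(x)}-\frac{\int k(x,y)(y-x)\,dq(y)}{kq(x)},\qquad \mathcal L(q)=\int|V_{p,q}|^2dq.$$

Moving samples with the generalized velocity of [2] gives

$$\partial_tq_t+\nabla\cdot(q_tv_{q_t})=0,\qquad v_q=-\nabla f'(u_q)=-f''(u_q)\nabla u_q.\tag{2}$$

When (1) holds and $f(u)=u\log u$, we have $v_q=V_{p,q}$.

A *solution* is a curve $q_t=(\Phi_t)_\#q_0$, where $\Phi_0=\mathrm{id}$ and $\partial_t\Phi_t=v_{q_t}\circ\Phi_t$ on $\operatorname{supp}q_0$. For $k=g$, the laws $p,q_0$ may be arbitrary. For other kernels we take $p,q_0\in\mathcal P_c$ and require the supports to be bounded on compact time intervals. A solution is *global* if it exists for all $t\ge0$. Global solutions always exist when (1) holds and $f(u)=u\log u$ (Appendix A).

### 3.3 Gradient Flows with Mobility

**Definition 3.1.** Equation (2) is a *gradient flow with mobility* if there are an energy $\mathcal E:\mathcal P_c\to\mathbb R$ with a first variation, and a function $a(q,x)>0$, such that

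$$v_q(x)=-a(q,x)\,\nabla_x\frac{\delta\mathcal E}{\delta q}(q,x)\qquad(q\in\mathcal P_c,\ x\in\mathbb R^d).$$

We impose two regularity conditions. The function $\mathcal E((1-s-t)p+s\delta_x+t\delta_y)$ is $C^4$ in $(s,t,x,y)$ for $s,t\ge0$, $s+t\le1$. Also, $a((1-t)p+t\delta_y,x)\to a(p,x)$ as $t\downarrow0$.

This is steepest descent for the metric $\int|\xi|^2a^{-1}dq$. The case $a\equiv1$ is the Wasserstein gradient flow.

## 4 Method: Balanced Drifting

The argument has three parts.

- **Structure** (§4.1): we find the kernel for which the equivalence is exact.
- **Obstruction** (§4.2): we show that the Gaussian kernel produces recurrent motion.
- **Limits** (§4.3): we determine in which dimensions a limit must be the target.

### 4.1 The Exact Equivalence

**Theorem 4.1 (Exact equivalence; proof in Appendix B).** Let $d\ge1$.

(i) A kernel satisfies (1) for all pairs of laws in $\mathcal P_c$ if and only if $k(x,y)=w(x)w(y)g(x,y)$ for a smooth $w>0$.

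(ii) Fix $p\in\mathcal P_c$. Exactly one such kernel, denoted $k_p$, satisfies $k_pp\equiv1$. For this kernel and every $f$, equation (2) is the gradient flow of

$$\mathcal E_p(q)=\frac12\iint k_p\,d(q-p)\,d(q-p)$$

with mobility $f''(u_q)$. This energy is nonnegative and vanishes only at $p$. Along solutions,

$$\frac d{dt}\mathcal E_p(q_t)=-\int f''(u_{q_t})\,|\nabla u_{q_t}|^2\,dq_t.\tag{3}$$

(iii) Conversely, let $k$ be as in (i) and $p\in\mathcal P_c$. If (2) is a gradient flow with mobility for some $f$, then $k$ is a constant multiple of $k_p$.

We call $k_p$ the *balanced kernel*. Since $gp$ vanishes at infinity, the Gaussian kernel fails condition (iii) for every $p\in\mathcal P_c$.

**Corollary 4.2 (Vanishing loss; proof in Appendix B).** For $k=k_p$, every global solution is tight and satisfies $\mathcal L(q_t)\to0$. Every weak limit point $q$ has $V_{p,q}=0$ on its support.

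### 4.2 Limit Cycles for the Gaussian Kernel

**Theorem 4.3 (Persistent oscillation; proof in Appendix C).** Let $d\ge2$ and $k=g$, and fix $f$. There are a finitely supported target $p^*$ and a nonconstant periodic solution $q_t^*$ of (2) with the following properties.

(i) There are $c>0$ and a neighbourhood $\mathcal U$ of $(p^*,q_0^*)$, in the weak topology on pairs of probability measures, such that every global solution with $(p,q_0)\in\mathcal U$ has no weak limit and satisfies $\mathcal L(q_t)\ge c$ for all $t\ge0$.

(ii) For $p=p^*$, there are smooth compactly supported initial densities whose solutions are global and approach the periodic orbit weakly.

The set $\mathcal U$ contains pairs of smooth, strictly positive densities, such as Gaussian mixtures. It also contains the empirical measures of any of its interior pairs, with probability tending to one as the sample sizes grow. Neither full support nor more particles removes the oscillation.

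**Corollary 4.4 (No Lyapunov functional).** For the target $p^*$, no real-valued functional decreases strictly along all nonconstant solutions.

*Proof.* It would take equal values at the two ends of a period. ∎

### 4.3 Identifiability of Limits

**Theorem 4.5 (Dimension threshold; proof in Appendix D).** Fix $f$, and use either the Gaussian or the balanced kernel.

(i) Let $d=1$ and $p\in\mathcal P_c$, and let $q_0$ have no atoms. If a global solution converges weakly to a probability measure $q$, then $q=p$.

(ii) For every $d\ge2$, there are $p\in\mathcal P_c$ and a smooth compactly supported initial density whose solution converges weakly to some $q\ne p$.

### 4.4 Training Pipeline

Balancing changes the procedure of [2] in three steps.

1. Solve $w\cdot g(wp)=1$ on the data once, by symmetric Sinkhorn scaling.
2. Evaluate $w=1/g(wp)$ at the generated samples.
3. Add $\log w(y)$ to the logit of each positive and each negative sample $y$.

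The factor $w(x)$ cancels in the normalization, and the stop-gradient update is unchanged.

## 5 A Worked Example

Already on the line, Gaussian drifting can increase the smoothed KL divergence. Take $p=\lambda\delta_1+(1-\lambda)\delta_{-1}$ with $b=\frac12\log\frac\lambda{1-\lambda}>0$, and take $q=\delta_x$. Then $\dot x=\tanh(x+b)-x$, which has a unique zero $x_*>0$.

The derivative in $x$ of the KL divergence between the normalized KDEs is $x-\mathbb E\tanh(x+b+Z)$, where $Z\sim N(0,1)$. For $c>0$ and $z\neq0$,

$$\tanh(c+z)+\tanh(c-z)=\frac{2\sinh2c}{\cosh2c+\cosh2z}<2\tanh c.$$

The derivative is therefore positive at $x_*$, so the divergence increases as $x$ approaches $x_*$ from the left.

With the balanced kernel, the motion is $\dot x=-(\log w)'(x)$ and the energy is $\frac12(w(x)^2-1)$, which is nonincreasing.

## 6 Conclusion and Discussion

The identity of [2] gives an exact gradient flow precisely when the kernel is balanced against the target. The loss then tends to zero. With the Gaussian kernel, the flow can oscillate forever on an open set of data.

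**Limitations.** We study the continuous-time equation (2), without network or minibatch error. The cycles we construct are small and close to their targets, and the proof gives no practical constants. Theorem 4.5(i) assumes convergence. By Theorem 4.5(ii), balancing does not remove spurious equilibria when $d\ge2$.

**Future work.** It remains to decide whether balanced drifting on the line always converges from atomless data, and whether balancing helps in large-scale training.

# Appendix

## A Existence of Solutions

For $q_0\in\mathcal P_c$, Picard's theorem in $C(\operatorname{supp}q_0;\mathbb R^d)$ gives a unique solution for as long as the support stays bounded.

Suppose (1) holds and $f(u)=u\log u$. If $p\in\mathcal P_c$, then $|V_{p,q}|$ is at most the sum of the radii of balls about the origin containing the two supports. Gronwall's inequality gives global existence.

Now let $k=g$ and let $p,q_0$ be arbitrary. Jensen's inequality for the law $g(x,y)\,d\mu(y)/g\mu(x)$ gives

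$$|\nabla\log g\mu(x)|^2\le-2\log g\mu(x).$$

Hence $|\nabla\log g\mu(x)|\le|x|+R+2$ whenever $\mu(B_R)\ge\frac12$.

Approximate $q_0$ by its normalized restrictions to large balls. These all give mass at least $\frac12$ to a fixed ball. The radius of the image of that ball satisfies $\dot R\le C(1+R)$. The approximate fields are therefore bounded by $C_T(1+|x|)$ on $[0,T]$. By the Prokhorov and Arzelà–Ascoli theorems, a subsequence of the curves converges weakly, locally uniformly in time. The fields then converge in $C^1_{\rm loc}$, so their flows converge, and the limit is a global solution.

## B The Exact Equivalence

### B.1 Proof of Theorem 4.1

**(i)** Apply (1) to $(\delta_y,\delta_0)$. This gives $\nabla_x\log(k(x,y)/k(x,0))=y$. Integrating and using symmetry,

$$k(x,y)=e^{x\cdot y}\,\frac{k(x,0)\,k(y,0)}{k(0,0)},$$

which has the stated form. Conversely, for such a kernel, $\nabla\log k\mu$ is the mean shift of $\mu$ plus $\nabla\log w$. The last term cancels in (1).

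From now on write $k(x,y)=e^{x\cdot y-\psi(x)-\psi(y)}$.

**(ii)** We use the standard solvability of the Schrödinger system on a compact set (see [12,13]). There are positive continuous $\alpha,\beta$ on $\operatorname{supp}p$ with

$$\alpha\, g(\beta p)=\beta\, g(\alpha p)=1,$$

and they are unique up to $(\alpha,\beta)\mapsto(c\alpha,\beta/c)$. Since $(\beta,\alpha)$ is also a solution, exactly one solution has $\alpha=\beta=w$. The formula $w=1/g(wp)$ is its unique extension with $kp\equiv1$, and this extension is smooth.

The energy $\mathcal E_p(q)$ is half the squared Gaussian kernel norm of $w(q-p)$. It is therefore positive unless $q=p$. Its first variation is $k_pq-1=u_q-1$. Comparison with (2) gives the gradient structure, and differentiation along characteristics gives (3).

**(iii)** Put

$$\phi(x)=\log\int e^{x\cdot y-\psi(y)}dp(y),\qquad m=\nabla\phi,\qquad\theta=\nabla(\psi-\phi).$$

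The map $m$ is bounded and real analytic. Since $kp=e^{\phi-\psi}$, it suffices to prove $\theta=0$.

Let $e(s,t,x,y)=\mathcal E((1-s-t)p+s\delta_x+t\delta_y)$, $q^t=(1-t)p+t\delta_y$, and $\kappa(x,y)=k(x,y)/kp(x)$. Then

$$\nabla_x\partial_se(0,t,x,y)=-\frac{v_{q^t}(x)}{a(q^t,x)}=\frac{t\,f''(u_{q^t}(x))}{a(q^t,x)}\nabla_x\kappa(x,y).$$

Divide by $t$, let $t\downarrow0$, and differentiate in $y$. We find that

$$\frac{f''(1)}{a(p,x)}\nabla_x\nabla_y^\top\kappa(x,y)$$

is the mixed Hessian of the symmetric function $\partial_s\partial_te(0,0,x,y)$. Exchanging $x$ and $y$ therefore transposes it. With $A=y-m(x)$, $B=x-m(y)$ and $\beta=a(p,\cdot)\,kp>0$, this says

$$\beta(y)\left[I+A(B-\theta(y))^\top\right]=\beta(x)\left[I+(A-\theta(x))B^\top\right].\tag{4}$$

*The case $d\ge2$.* Multiply (4) on the left by $\xi^\top$, where $\xi\perp A$, and on the right by $A$. This gives

$$(\xi\cdot\theta(x))(A\cdot B)=0.$$

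If $x\neq m(x)$, then $A\cdot B>0$ for all $y$ near $x$. Thus $\theta(x)$ is parallel to every vector in an open set, so it is zero. Such points $x$ are dense, because $m$ is bounded and analytic. Hence $\theta=0$.

*The case $d=1$.* Let $\ell,\ell'$ be finitely supported signed measures annihilating $1$ and $m$. Apply $\ell$ in $x$ and $\ell'$ in $y$ to (4). The terms containing $\theta$ disappear, and we find that

$$\ell(x)\,\ell'(x\beta)-\ell(xm)\,\ell'(\beta)\tag{5}$$

is symmetric in $\ell,\ell'$.

Suppose $m$ is nonconstant. It is increasing and bounded, so it is not rational. The functions $x^j$ and $x^jm$, $j\ge0$, are therefore linearly independent. Taking $\ell'$ that also annihilates $x$ and $xm$ shows that

$$\beta,\ x\beta\in\operatorname{span}\{1,x,m,xm\}.$$

Hence $\beta=c_0+c_1m$, and symmetry of (5) forces $c_1=0$.

If instead $m\equiv m_0$, symmetry shows that $(x-m_0)\beta$ is affine. It vanishes at $m_0$, so $\beta$ is constant away from $m_0$.

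In both cases, (4) and continuity give

$$(y-m(x))\theta(y)=\theta(x)(x-m(y))\qquad\text{for all }x,y.$$

Set $y=m(x)$. The analytic function $x-m(m(x))$ is not identically zero, so $\theta=0$. ∎

### B.2 Proof of Corollary 4.2

For the balanced kernel, $\psi=\phi$ is Lipschitz. By (3), $\iint k_p\,dq_t\,dq_t=1+2\mathcal E_p(q_t)$ is bounded. The Cauchy–Schwarz inequality for $k_p$ gives $u_{q_t}(x)\le Ck_p(x,x)^{1/2}$, that is,

$$\phi_t(x):=\log\int e^{x\cdot y-\psi(y)}dq_t(y)\le\tfrac12|x|^2+C.$$

Every exponential moment of $q_t$ is therefore bounded uniformly in $t$. So the weak closure $\mathcal K$ of the trajectory is compact, and $q\mapsto u_q$ is continuous from $\mathcal K$ into the positive functions in $C^\infty_{\rm loc}$.

The velocities are locally bounded uniformly in $t$. Testing against $C_c^\infty$ shows that $t\mapsto q_t\in\mathcal K$ is uniformly continuous. For a cutoff $\chi\in C_c^\infty$ with $0\le\chi\le1$, the function

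$$t\mapsto\int\chi f''(u_{q_t})|\nabla u_{q_t}|^2dq_t$$

is thus uniformly continuous. It is integrable by (3), so it tends to zero. This proves the statement about limit points, and also gives $\int\chi|V_{p,q_t}|^2dq_t\to0$.

Jensen's inequality gives $\phi_t(x)\ge-C(1+|x|)$. Convexity and the upper bound then give $|\nabla\phi_t(x)|\le C(1+|x|)$. Since $V_{p,q_t}=\nabla\psi-\nabla\phi_t$, the moment bounds let us remove the cutoff. ∎

## C Construction of the Limit Cycle

Unless stated otherwise, $k=g$ and $d\ge2$. We first construct a cluster of atoms that resists both displacement and splitting. Distant copies of it then control three light atoms, which undergo a Hopf bifurcation. Finally we pass from atoms to arbitrary nearby measures.

### C.1 A Polynomial with Many Local Minima

We use the following form of the combinatorial Nullstellensatz [20, Theorem 1.1]. Let $\rho$ be a univariate polynomial whose roots are real and simple, with root set $Z$. Every polynomial $P$ vanishing on $Z^d$ can be written as $\sum_j\rho(x_j)P_j(x)$, with $\deg P_j\le\deg P-\deg\rho$.

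**Lemma C.1.** There are a polynomial $G$ of degree $8$ and a finite set $S$ of nondegenerate local minima of $G$ such that no nonzero polynomial of degree at most $8$ vanishes, together with its gradient, on $S$.

*Proof.* Put

$$\rho(z)=(z-1)(z-2)(z-3),\qquad\pi(z)=z\rho(z),$$
$$H(x)=\sum_{i<j}\rho(x_i)\rho(x_j),\qquad G_t(x)=\sum_i\pi(x_i)^2+tH(x).$$

Each point $s$ of the grid $\{0,1,2,3\}^d$ is a nondegenerate minimum of $G_0$. It continues to a nondegenerate local minimum $s(t)$ of $G_t$, with

$$s_l'(0)=-\frac{\partial_lH(s)}{2\pi'(s_l)^2}.$$

We claim that $G=G_t$ and $S=\{s(t)\}$ work for small $t>0$.

Otherwise, along a sequence $t\downarrow0$, there are polynomials $P_t\to P_0\ne0$ of degree at most $8$ that vanish with their gradients at every $s(t)$. Then $P_0$ and $\nabla P_0$ vanish on the grid. Write $P_0=\sum_i\pi(x_i)P_{0,i}$. The gradient condition says that each $P_{0,i}$ vanishes on the grid. A second application of the Nullstellensatz gives

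$$P_0=\sum_{i,l}A_{il}\pi(x_i)\pi(x_l)$$

for a constant symmetric matrix $A$.

At grid points, $P_t(s)/t\to0$ and $\nabla P_t(s)/t\to-\nabla^2P_0(s)s'(0)$. Finite-dimensional subspaces are closed, so these limits are the values and gradients of a polynomial $R$ of degree at most $8$. Write $R=\sum_i\pi(x_i)R_i$ with $\deg R_i\le4$. Comparing gradients gives

$$R_i(s)=\sum_lA_{il}\frac{\partial_lH(s)}{\pi'(s_l)}\qquad\text{on the grid}.\tag{6}$$

The right side vanishes on $\{1,2,3\}^d$. Thus $R_i=\sum_j\rho(x_j)B_{ij}$, with each $B_{ij}$ affine.

Fix $i,l$ and choose $j\ne l$. At grid points whose only zero coordinate is $s_j$, equation (6) reads

$$B_{ij}(s)=\sum_{r\ne j}\frac{A_{ir}}{s_r}.$$

The function $1/s_l$ is not affine on $\{1,2,3\}$, so $A_{il}=0$. Hence $P_0=0$, a contradiction. ∎

### C.2 Traps

Let $\gamma=\sum_sm_s\delta_{x_s}$ be a finitely supported positive measure. Put $\kappa(x,y)=g(x,y)/g\gamma(x)$. For a family $\xi=(\xi_s)$ of vectors, define

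$$D\xi(x)=\sum_sm_s\,\xi_s\cdot\nabla_y\kappa(x,x_s),\qquad(J\xi)_s=\nabla(D\xi)(x_s).$$

Let $\mathcal T(\gamma)$ be the span of the functions $\kappa(\cdot,x_s)$ and $\partial_{y_l}\kappa(\cdot,x_s)$. These are the first-order relative changes in $g\gamma$ caused by changing masses and positions.

We call $\gamma$ a *trap* if:

- every eigenvalue of $J$ has positive real part; and
- some $U\in\mathcal T(\gamma)$ has $\nabla U=0$ and $\nabla^2U\succ0$ at every atom.

Translations and positive multiples of traps are traps, with the same $J$.

**Lemma C.2.** With $S$ as in Lemma C.1 and $N=|S|$, the measure $\gamma=N^{-1}\sum_{s\in S}\delta_{\varepsilon s}$ is a trap for small $\varepsilon>0$.

*Proof.* Here

$$\kappa(x,y)=\frac{e^{x\cdot y-|y|^2/2}}{F(x)},\qquad F(x)=\frac1N\sum_se^{\varepsilon s\cdot x-\varepsilon^2|s|^2/2}.$$

We have $F=1+O(\varepsilon)$ locally uniformly on $\mathbb C^d$.

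**Step 1: the function $U$.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{x\cdot y}$. The function $x^\alpha e^{z\cdot x}$ represents $\partial^\alpha$ at $z$, and its norm is locally bounded in $z$. In particular, the norm of $\mathcal H$ controls every derivative on bounded sets.

The polynomial $\Psi(x)=\varepsilon^8G(x/\varepsilon)$ has bounded coefficients, so $F\Psi$ is bounded in $\mathcal H$. Define $U\in\mathcal T(\gamma)$ by letting $FU$ be the orthogonal projection of $F\Psi$ onto

$$F\,\mathcal T(\gamma)=\operatorname{span}\{e^{\varepsilon s\cdot x},\ x_le^{\varepsilon s\cdot x}\}.$$

Then $R=\Psi-U$ vanishes with its gradient on $\varepsilon S$, and it is bounded in $C^9$ on the unit ball.

Let $P$ be the degree-$8$ Taylor polynomial at $0$ of $X\mapsto R(\varepsilon X)$. The remainder is $O(\varepsilon^9)$ in $C^2$ on a ball containing $S$. So the values and gradients of $P$ on $S$ are $O(\varepsilon^9)$. By Lemma C.1, so are its coefficients. It follows that $\nabla^2R(\varepsilon s)=O(\varepsilon^7)$, and therefore

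$$\nabla U(\varepsilon s)=0,\qquad\nabla^2U(\varepsilon s)=\varepsilon^6\nabla^2G(s)+O(\varepsilon^7)\succ0.$$

**Step 2: the matrix $J$.** Give $(\mathbb R^d)^S$ the inner product $N^{-1}\sum_s\zeta_s\cdot\xi_s$, and put $\lambda_\zeta(P)=\langle\zeta,\nabla P|_S\rangle$. Define

$$H_n=\{\nabla P|_S:\deg P\le n\},\qquad E_n=H_n\ominus H_{n-1}\quad(n\ge1).$$

By polynomial interpolation, finitely many $E_n$ span the whole space. For $0\neq\zeta\in E_n$, the functional $\lambda_\zeta$ annihilates all polynomials of degree below $n$, but not all monomials of degree $n$.

For $\zeta\in E_n$ and $\xi\in E_{n'}$, Taylor expansion gives

$$\langle\zeta,J\xi\rangle=\varepsilon^{-2}(\lambda_\zeta\otimes\lambda_\xi)[\kappa(\varepsilon\,\cdot,\varepsilon\,\cdot)]=\varepsilon^{n+n'-2}\left(\langle\zeta,C\xi\rangle+O(\varepsilon)\right).$$

Here $\langle\zeta,C\xi\rangle$ is $\lambda_\zeta\otimes\lambda_\xi$ applied to the part of $e^{x\cdot y-|y|^2/2}$ of bidegree $(n,n')$. That part is zero for $n'<n$, and it equals $\sum_{|\alpha|=n}x^\alpha y^\alpha/\alpha!$ for $n'=n$. Thus $C$ is block upper triangular, with symmetric positive definite diagonal blocks.

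Let $\Theta$ act on $E_n$ as $K^n$. For a large fixed $K$, the off-diagonal blocks of $\Theta^{1/2}C\Theta^{-1/2}$ are small. Hence $\Theta C$ has positive definite symmetric part. If $\Delta$ acts on $E_n$ as $\varepsilon^{n-1}$, then

$$\Theta J=\Delta\,\Theta(C+O(\varepsilon))\,\Delta$$

also has positive definite symmetric part for small $\varepsilon$. Testing on a complex eigenvector of $J$ shows that its eigenvalue has positive real part. ∎

### C.3 A Trap That Controls Three Further Points

For a trap, define

$$\Pi\varphi=DJ^{-1}(\nabla\varphi(x_s))_s,\qquad\kappa^\circ(\cdot,y)=(I-\Pi)\kappa(\cdot,y).$$

Then $\Pi\varphi$ belongs to $\mathcal T$, and $(I-\Pi)\varphi$ has zero gradient at every atom.

Call a real matrix *oscillatory* if it has a pair of simple nonreal eigenvalues with negative real part, and all its other eigenvalues have larger real part. This property is open, and it is preserved by similarity and positive scaling. A *4-jet* is the list of derivatives of orders $0$ through $4$ at a point.

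**Proposition C.3.** There are a trap $\Gamma$ of mass one, distinct points $z_1,z_2,z_3\notin\operatorname{supp}\Gamma$, and numbers $b_j>0$ such that:

(a) For any prescribed 4-jets at the $z_i$ and any $\Lambda>0$, some $U\in\mathcal T(\Gamma)$ has those jets and satisfies $\nabla U=0$ and $\nabla^2U\succeq\Lambda I$ on $\operatorname{supp}\Gamma$.

(b) The block matrix $M_{ij}=b_j\nabla_x\nabla_y^\top\kappa^\circ(z_i,z_j)$ is oscillatory.

*Proof.* **Step 1: a model matrix.** In a coordinate plane, let $\omega_j$ and $\nu_j$ be the unit vectors at angles $2\pi j/3$ and $2\pi j/3+\pi/6$. Consider the block matrix

$$M^\infty_{ij}=-\nu_i(\omega_i-\omega_j)^\top.$$

It factors through $\mathbb R^3$. Reversing the factors shows that its nonzero eigenvalues, with multiplicity, are those of the circulant matrix

$$-(\omega_i-\omega_j)\cdot\nu_j=\cos\frac\pi6-\cos\left(\frac{2\pi(i-j)}3-\frac\pi6\right).$$

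These are $3\cos(\pi/6)$ and $-\frac32e^{\pm\mathrm i\pi/6}$. So $M^\infty$ is oscillatory.

Let $n=3\binom{d+4}4$. Choose distinct unit vectors $y_1,\dots,y_n$, each close to one of the $\nu_j$, with every $\nu_j$ used. Put $F_0(X)=\sum_ae^{X\cdot y_a}$.

We have $\omega_i\cdot\nu_i>0\ge\omega_i\cdot\nu_j$ for $j\ne i$. Hence $\nabla\log F_0(T\omega_i)$ is close to $\nu_i$ for large $T$. We may therefore fix $T$ and the $y_a$ so that

$$M^0_{ij}=I-T\,\nabla\log F_0(T\omega_i)\,(\omega_i-\omega_j)^\top$$

is oscillatory. Moreover,

$$y_a\cdot y_{a'}<|y_a|^2\qquad(a'\ne a).\tag{7}$$

Both conditions are open in $(y_a)\in(\mathbb R^d)^n$.

The $n$ functions $y\mapsto y^\alpha e^{T\omega_i\cdot y}$, with $|\alpha|\le4$, are linearly independent. Their evaluation determinant at $(y_a)$ is thus a nonzero analytic function. Perturb the $y_a$ so that it does not vanish. The functions $e^{X\cdot y_a}/F_0(X)$ then give a basis for the triples of 4-jets at the points $T\omega_i$.

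**Step 2: distant copies.** Fix a trap $\gamma$, and let $\gamma_a$ be its translate by $Ly_a$. Set

$$c_a=\frac1{g\gamma_a(0)},\qquad\Gamma=\sum_ac_a\gamma_a,\qquad Q_a=c_a\,g\gamma_a,\qquad Q=\sum_aQ_a,$$
$$z_i=\frac{T\omega_i}L,\qquad b_i=F_0(T\omega_i).$$

We let $L\to\infty$, and call a quantity *negligible* if it is $O(e^{-cL^2})$ for some $c>0$.

The function $e^{|x|^2/2}Q_a(x)$ is the Laplace transform of a probability measure supported within bounded distance of $Ly_a$. Hence

$$Q_a(X/L)\to e^{X\cdot y_a}\quad\text{in }C^\infty_{\rm loc}.\tag{8}$$

Also, $\log c_a=L^2|y_a|^2/2+O(L)$. Let $N_a$ be a ball of fixed radius about $Ly_a$ that contains $\operatorname{supp}\gamma_a$. On $N_a$, the contribution of an atom of $\gamma_{a'}$, relative to $Q_a$, is

$$\exp\left(L^2(y_a\cdot y_{a'}-|y_a|^2)+O(L)\right).$$

By (7), this is negligible for $a'\ne a$. Derivatives of fixed order add only polynomial factors in $L$.

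The matrix $J$ of $\Gamma$ is therefore a direct sum of $n$ copies of that of $\gamma$, up to a negligible error. Its eigenvalues have positive real part, and its inverse is bounded.

The functions $m_s\kappa(\cdot,x_s)$ and $m_s\nabla_y\kappa(\cdot,x_s)$ of $\Gamma$ are bounded in $C^2(N_a)$. They have size at most $e^{O(L)}$ in $C^4(B_{2T/L})$. Consequently:

> $(\ast)$ If $\nabla\varphi$ is negligible on $\operatorname{supp}\Gamma$, then $\Pi\varphi$ is negligible in each $C^2(N_a)$ and in $C^4(B_{2T/L})$.

**Step 3: proof of (b).** Statement $(\ast)$ applies to $\varphi=\partial_{y_l}\kappa(\cdot,z_j)$, because $1/Q$ and its gradient are negligible on each $N_a$. We may thus replace $\kappa^\circ$ by $\kappa$ in $M$. Direct differentiation gives

$$\nabla_x\nabla_y^\top\kappa=\kappa\left[I+(y-x-\nabla\log Q(x))(x-y)^\top\right].$$

By (8), $M_{ij}\to b_i^{-1}M^0_{ij}b_j$. The limit is similar to $M^0$, so (b) holds for large $L$.

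**Step 4: proof of (a).** Let $U_a$ be the translate by $Ly_a$ of the function witnessing that $\gamma$ is a trap. Define elements of $\mathcal T(\Gamma)$ by

$$A_a=(I-\Pi)\frac{Q_a}Q,\qquad B=(I-\Pi)\sum_a\frac{U_aQ_a}Q.$$

All have zero gradient on $\operatorname{supp}\Gamma$. Statement $(\ast)$ applies in each definition. Thus, at the atoms of $\gamma_a$, every $\nabla^2A_{a'}$ is negligible, and $\nabla^2B-\nabla^2U_a$ is negligible.

In the variable $X=Lx$, the jets of the $A_a$ at the three points converge to a basis, by (8). The jets of $B$ have size at most $e^{O(L)}$. There are therefore coefficients $|r_a|\le e^{O(L)}$ such that

$$U_0=B-\sum_ar_aA_a$$

has zero 4-jets at all three points. For large $L$, its Hessian is still positive definite on $\operatorname{supp}\Gamma$. In particular, $\Gamma$ is a trap.

Fix such an $L$. To obtain (a), realize the prescribed jets by a combination of the $A_a$ and add a large multiple of $U_0$. Finally, divide both $\Gamma$ and the $b_j$ by the mass of $\Gamma$. This changes neither $\mathcal T(\Gamma)$ nor $M$. ∎

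### C.4 The Periodic Orbit

Fix positive masses $\mu_i$ summing to one, and write $q[X]=\sum_i\mu_i\delta_{X_i}$. On these measures, (2) is the particle system

$$\dot X_i=v_{q[X]}(X_i).\tag{9}$$

Call an equilibrium or periodic orbit of (9) *contracting* if it is hyperbolic and attracting, and if, at each of its points, the atoms are distinct and $\nabla v_{q[X]}(X_i)\prec0$ for all $i$. The last derivative is taken in space with the measure frozen. It is symmetric because $v_q$ is a gradient.

We use two classical theorems.

**Hopf bifurcation** [21, Chapters 3 and 5]. Suppose a smooth family of vector fields has an equilibrium at which a simple pair $\pm\mathrm i\omega$, $\omega>0$, crosses the imaginary axis transversally, while all other eigenvalues have negative real part. Let $r,l$ be eigenvectors of the linearization and of its transpose, for $\mathrm i\omega$ and $-\mathrm i\omega$ respectively, with $\sum_j\bar l_jr_j=1$. The first Lyapunov coefficient is

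$$\frac1{2\omega}\operatorname{Re}\sum_j\bar l_j\,\mathcal C_j(r,r,\bar r)+\ell_0,$$

where $\mathcal C$ is the third derivative of the field and $\ell_0$ does not involve $\mathcal C$. If this coefficient is negative, a small hyperbolic attracting periodic orbit appears on the side where the equilibrium is unstable.

**Slow–fast persistence** [22]. Consider a smooth system $\dot\xi=F(\xi,Z,\sigma)$, $\dot Z=\sigma G(\xi,Z,\sigma)$. Suppose $F(\xi_0(Z),Z,0)=0$, and suppose the eigenvalues of $\partial_\xi F$ there have negative real part. Then every hyperbolic attracting periodic orbit of $Z'=G(\xi_0(Z),Z,0)$ yields one for the full system when $\sigma>0$ is small. As $\sigma\to0$, it converges to the lift of the reduced orbit.

**Proposition C.4.** For suitable finitely supported targets and suitable masses, (9) has (a) a contracting periodic orbit, and (b) a contracting equilibrium.

*Proof.* **Step 1: the reduced system.** With the data of Proposition C.3, consider

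$$W(x;Z)=U(x)+\sum_{j=1}^3b_j\kappa^\circ(x,Z_j),\qquad Z_i'=-\nabla_xW(Z_i;Z).\tag{10}$$

Use Proposition C.3(a) to choose $U$, depending affinely on a parameter $\tau$, so that

$$\nabla_xW(z_i;z)=0,\qquad\nabla_x^2W(z_i;z)=\tau I.$$

The linearization of (10) at $z$ is $-(\tau I+M)$. Let $-\tau_0<0$ be the smallest real part of an eigenvalue of $M$. The spectral hypotheses of the Hopf theorem hold at $\tau=\tau_0$.

Since $\sum\bar l_{i,j}r_{i,j}=1$, some particle $i$ and coordinate $j$ satisfy $\operatorname{Re}(\bar l_{i,j}r_{i,j})>0$. Add $\beta(x-z_i)_j^4/4$ to the jet of $U$ at $z_i$. This changes the Lyapunov coefficient by

$$-\frac{3\beta}{\omega}|r_{i,j}|^2\operatorname{Re}(\bar l_{i,j}r_{i,j}).$$

Choose $\beta$ large enough to make the coefficient negative. Keeping these jets, choose $\Lambda$ large enough that $\nabla_x^2W(\cdot\,;z)\succ0$ on $\operatorname{supp}\Gamma$ at $\tau=\tau_0$.

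For $\tau$ slightly below $\tau_0$, system (10) has a hyperbolic attracting periodic orbit near $z$. By continuity, along this orbit $\nabla_x^2W$ is positive definite at every $Z_i$ and at every atom of $\Gamma$. Fix this $\tau$ and $U$.

**Step 2: the full system.** Write $\Gamma=\sum_sm_s\delta_{x_s}$ and

$$U=\sum_sm_s\left(\alpha_s\kappa(\cdot,x_s)+\eta_s\cdot\nabla_y\kappa(\cdot,x_s)\right).$$

For small $\sigma>0$, define probability measures by

$$p^*\propto\sum_sm_s(1-\sigma\alpha_s)\delta_{x_s-\sigma\eta_s},\qquad q\propto\sum_sm_s\delta_{x_s+\sigma\xi_s}+\sigma\sum_jb_j\delta_{Z_j}.$$

Up to a constant factor $1+O(\sigma)$,

$$u_q=1+\sigma\widehat W+O(\sigma^2),\qquad\widehat W=U+D\xi+\sum_jb_j\kappa(\cdot,Z_j).$$

The expansion is smooth in all variables on compact sets. Rescale time so that $f''(1)=1$. Since $\nabla U(x_s)=0$, system (9) becomes

$$\dot\xi_s=-(J\xi)_s-\sum_jb_j\nabla_x\kappa(x_s,Z_j)+O(\sigma),\qquad\dot Z_i=-\sigma\nabla\widehat W(Z_i)+O(\sigma^2).$$

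At $\sigma=0$, the first equation has a unique equilibrium $\xi_0(Z)$, with linearization $-J$. There we have $D\xi_0=-\Pi\sum_jb_j\kappa(\cdot,Z_j)$, so $\widehat W=W$. The reduced system is therefore (10).

Slow–fast persistence gives a hyperbolic attracting periodic orbit for small $\sigma$. Along it the atoms are distinct, and at each atom

$$\nabla v_q=-\sigma\left(\nabla_x^2W+o(1)\right)\prec0.$$

This proves (a).

For (b), take any trap of mass one with its function $U$, and omit the three light atoms. The system is $\dot\xi=-J\xi+O(\sigma)$. The implicit function theorem gives a hyperbolic attracting equilibrium. At its atoms, $\nabla v_q=-\sigma\nabla^2U+O(\sigma^2)\prec0$. ∎

### C.5 From Particles to Measures

**Lemma C.5.** Let $\mathcal O$ be a contracting orbit for a target $p^*\in\mathcal P_c$, and let $X^*\in\mathcal O$. Fix a closed ball $B$ whose interior contains all atoms of all configurations in $\mathcal O$.

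(a) Let $k=g$ and $r>0$. For $(p,q_0)$ in a weak neighbourhood of $(p^*,q[X^*])$, every global solution has an associated curve $X(t)$ such that, for all $t\ge0$:

- $X(t)$ is within $r$ of $\mathcal O$ and solves (9), for the target $p^*$, with error at most $r$;
- $q_t(B_r(X_i(t)))\ge\mu_i-r$ for all $i$;
- $gq_t/gp$ is within $r$ of $gq[X(t)]/gp^*$ in $C^2(B)$.

(b) Let $k$ be any kernel and $p=p^*$. If $\eta$ is small and $q_0(B_\eta(X_i^*))=\mu_i$ for all $i$, then the solution is global and approaches $\{q[X]:X\in\mathcal O\}$ weakly.

*Proof.* For (a), take the weakly open set defined by

$$q_0(B_\eta(X_i^*))>\mu_i-\eta\ \text{ for all }i,\qquad\|gp-gp^*\|_{C^2(B)}<\eta,$$

where the small balls are open and disjoint. Let $X_i(t)$ be the characteristic of $v_{q_t}$ starting at $X_i^*$.

Consider the maximal time interval on which two conditions hold: $X(t)$ lies in a fixed small neighbourhood of $\mathcal O$, and all characteristics from $B_\eta(X_i^*)$ lie within $2\eta$ of $X_i(t)$.

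The mass starting outside these balls is $O(\eta)$, and $g$ has bounded derivatives. On this interval, the two ratios in the statement therefore differ by $O(\eta)$ in $C^2(B)$. Their velocity fields differ by $O(\eta)$ in $C^1(B)$. This has two consequences.

First, $\nabla v_{q_t}\preceq-cI$ on each $B_{2\eta}(X_i(t))$, for some $c>0$ and small $\eta$. The characteristics from $B_\eta(X_i^*)$ thus stay within $\eta e^{-ct}$ of $X_i(t)$.

Second, $X(t)$ solves (9) with error $O(\eta)$. Choose $T$ so that the exact time-$T$ flow of (9) at least halves the distance to $\mathcal O$ near $\mathcal O$. For $\Delta(t)=\operatorname{dist}(X(t),\mathcal O)$, Gronwall's inequality gives

$$\Delta(t+T)\le\tfrac12\Delta(t)+C\eta,\qquad\Delta(t+s)\le C\Delta(t)+C\eta\quad(0\le s\le T).$$

Since $\Delta(0)=0$, we get $\Delta(t)=O(\eta)$. For small $\eta$, neither condition defining the interval can fail. This proves (a).

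In (b), there is no mass outside the balls. The same argument then needs only local bounds on $k$, and it keeps the support bounded, so the solution is global. The error in (9) is now $O(\eta e^{-ct})$. The displayed inequalities, with this smaller error, give $\Delta(t)\to0$. ∎

**Proof of Theorem 4.3.** Take the orbit $\mathcal O$ of Proposition C.4(a). Part (ii) follows from Lemma C.5(b).

For (i), choose a bounded Lipschitz function $\varphi$ such that $\int\varphi\,dq[X]$ has oscillation $c_0>0$ over $\mathcal O$. Apply Lemma C.5(a). On each time interval of one period, Gronwall's inequality keeps $X(t)$ within $O(r)$ of an exact periodic solution. Hence $\int\varphi\,dq_t$ oscillates by at least $c_0-O(r)$ on each such interval. For small $r$, this excludes a weak limit.

The vector field of (9) does not vanish on $\mathcal O$, and $v_q$ is a positive multiple of $V_{p,q}=-\nabla\log u_q$. So $\mathcal L(q[X])$ has a positive minimum $2c$ on $\mathcal O$. The estimates of Lemma C.5(a) give $\mathcal L(q_t)\ge2c-O(r)\ge c$. ∎

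## D Identifiability of Limits

### D.1 A Zero Count

**Lemma D.1.** Let $F(x)=\sum_{j=1}^Nc_je^{x_jx}$, with $c_j>0$ and $x_1<\dots<x_N$. Let $G(x)=\int e^{xy}d\nu(y)$ for a finite positive measure $\nu$ of compact support. If $R=G/F$ is nonconstant, there are at most $N-1$ points at which $R'=0$ and $R''\le0$.

*Proof.* Put $e_j=c_je^{x_jx}$. For $1\le j\le N$, set

$$h_j=\sum_{i\ge j}e_i,\qquad h_{N+j}=xe_j.$$

For $j\le N$, the Wronskian satisfies

$$W(h_1,\dots,h_j)=\sum_{i\ge j}W(e_1,\dots,e_{j-1},e_i)>0$$

by the Vandermonde formula. For $j>N$ it also never vanishes, because $h_1,\dots,h_j$ form a fundamental system of a constant-coefficient equation.

Pólya's factorization [18] states that, when these successive Wronskians do not vanish, the monic operator of order $n$ annihilating $h_1,\dots,h_n$ has the form

$$L_nG=\rho_n\partial\rho_{n-1}\cdots\partial\rho_1\partial(G/h_1).$$

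The $\rho_j$ are ratios of products of the Wronskians and can be taken positive. Here $h_1=F$, $L_N=\prod_j(\partial-x_j)$, and $L_{2N}=L_N^2$. Define $Y_1=\rho_1R'$ and $Y_{j+1}=\rho_{j+1}Y_j'$, so that $Y_n=L_nG$.

Suppose there are $N$ points as in the statement.

If $\nu$ is supported on the $x_j$, take $n=N$. Then $Y_N=0$, while $Y_1\not\equiv0$. The last $Y_j$ that is not identically zero is a nonzero constant. By Rolle's theorem, $Y_1$ has at most $N-2$ zeros, a contradiction.

Otherwise take $n=2N$. Then

$$Y_{2N}(x)=\int\prod_j(y-x_j)^2e^{xy}\,d\nu(y)>0.$$

By Rolle's theorem, $Y_j$ has at most $2N-j$ real zeros, counted with multiplicity.

List the zeros of $Y_1$ with multiplicity as $z_1\le\dots\le z_r$, and let $\epsilon$ be its sign near $+\infty$. Call the index $l$ *descending* if $\epsilon(-1)^{r-l}<0$. A simple zero of negative slope has a descending index, and every multiple zero occupies at least one. So there are at least $N$ descending indices. They alternate with the other indices and $r\le2N-1$. Hence $r=2N-1$ and $\epsilon=-1$.

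Each $Y_j$ now has exactly $2N-j$ zeros. All zeros of $Y_{j+1}$ are those supplied by Rolle's theorem, so none lies to the right of the last zero of $Y_j$. Thus $Y_j$ and $Y_{j+1}$ have the same sign near $+\infty$. It follows that $Y_{2N}<0$, a contradiction. ∎

### D.2 Proof of Theorem 4.5

**(i) Step 1: the limit is stationary.** We have $u_{q_t}\to u_q$ in $C^2_{\rm loc}$. For $g$ this follows from weak convergence, and for $k_p$ from Appendix B.2.

If $\varphi'\in C_c^\infty$, then $\int\varphi\,dq_t$ is bounded, and its time derivative converges to $\int\varphi'v_q\,dq$. This limit must be zero. Hence $u_q'=0$ on $\operatorname{supp}q$.

**Step 2: a spurious limit has a repelling atom.** Write $u_q=F_q/F_p$, where $F_\mu(x)=\int e^{xy-\psi(y)}d\mu(y)$. The function $F_p'/F_p$ is bounded. If $\operatorname{supp}q$ were unbounded above, then $F_q'/F_q\to+\infty$ at $+\infty$, contradicting Step 1. The same applies below, so the support is bounded.

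Suppose $q\ne p$. By uniqueness of Laplace transforms, the analytic function $u_q$ is nonconstant. By Step 1, $q$ is then supported on finitely many points, say $N$. Lemma D.1, applied to $R=1/u_q$, gives an atom $x_*$ with $R''(x_*)>0$. Thus

$$v_q(x_*)=0,\qquad v_q'(x_*)>0.$$

**Step 3: atomless mass cannot collect there.** Choose a small closed interval $I$ centred at $x_*$ and containing no other atom. For all large $t$, we have $v_{q_t}'\ge c>0$ on $I$, and $v_{q_t}$ points strictly outward at both endpoints. So the sets

$$\{x\in\operatorname{supp}q_0:\Phi_t(x)\in I\}$$

eventually decrease with $t$. Their intersection has $q_0$-measure $q(\{x_*\})>0$. Since $q_0$ is atomless, it contains two distinct points. Their characteristics are distinct, remain in $I$, and separate exponentially. This is impossible, so $q=p$.

**(ii)** For $g$, take the contracting equilibrium $q^*$ of Proposition C.4(b), with target $p^*$. Since $\nabla v_{q^*}\ne0$, we have $q^*\ne p^*$. Lemma C.5(b) gives smooth initial densities converging to $q^*$.

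For the balanced kernel, put $w=1/gp^*$, and define probability measures $p\propto p^*/w$ and $q\propto q^*/w$. The kernel $w(x)w(y)g(x,y)$ has constant KDE against $p$, so it is a multiple of $k_p$. The ratio $u_q=k_pq$ is a constant multiple of $gq^*/gp^*$. It therefore has a nondegenerate local minimum at every atom $X_i$ of $q$, and $q\neq p$.

Let $\mu_i$ be the masses of $q$. The function $X\mapsto\mathcal E_p(q[X])$ has a critical point at this configuration, with Hessian blocks

$$\mathbf 1_{i=j}\,\mu_i\nabla^2u_q(X_i)+\mu_i\mu_j\nabla_x\nabla_y^\top k_p(X_i,X_j).$$

The first term is positive definite. The second is positive semidefinite, because $k_p$ is a positive definite kernel. By Theorem 4.1(ii), the linearization of (9) is minus a positive diagonal matrix times this Hessian. So $q$ is a contracting equilibrium, and Lemma C.5(b) applies again. ∎
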